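# A SHORT PROOF OF THE GENERALIZED KY FAN MINIMAX INEQUALITIES FOR SET-VALUED MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give one short proof of all the generalized Ky Fan minimax inequalities of Zhang and Li (2014). They concern a continuous set-valued mapping with nonempty compact values, cone-quasiconcave in its second variable, on the square of a nonempty compact convex set. The values lie in a nonzero Hausdorff topological vector space ordered by a pointed closed convex cone with nonempty interior. The proof applies Brouwer's theorem once, to an open cover defined directly from the mapping. It uses no scalar minimax inequality, section theorem or set-valued fixed point theorem. Local convexity and proper quasiconcavity are not needed. Two of the inequalities keep the additional order hypotheses of their original statements.

**Key Words and Phrases:** Ky Fan minimax inequality, set-valued mapping, cone-quasiconcavity, Brouwer fixed point theorem, vector optimization.

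**2010 Mathematics Subject Classification:** 49J35, 90C47, 47H10.

## 1. Introduction

The minimax inequality of Fan [4] is a basic existence principle for games, variational inequalities and fixed points. For a continuous real function $f$ on the square of a nonempty compact convex set, quasiconcave in the second variable, it states that $\min_x\max_y f(x,y)\le\max_x f(x,x)$.

Several authors have replaced the real line by an ordered vector space. Chen [3] derived a vector-valued inequality from a generalized section theorem. Li and Wang [11] gave further inequalities of this type. Luo [12] worked with the fixed point theorems of Browder and of Kakutani-Fan-Glicksberg.

For set-valued mappings, Georgiev and Tanaka [6] deduced four variants from the scalar inequality. Li et al. [9, 10] proved minimax theorems by separation and by nonlinear scalarization. Luo [13] obtained inequalities together with a fixed point theorem that does not require local convexity. Zhang and Li [15] used the Kakutani-Fan-Glicksberg theorem, and Patriche [14] replaced continuity by other convexity conditions. The closest work is that of Zhang and Li [16], who established five inequalities. Four of them rest on a scalar set-valued inequality, obtained from Fan's section theorem, and on two nonlinear scalarization functions. The fifth is proved in locally convex spaces, by applying the Kakutani-Fan-Glicksberg theorem to a scalarized best-response mapping.

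We show that all five, under their original hypotheses, follow from a single statement with a two-step proof. Its ideas have the following sources. Comparing values with the translates of a cone along a line is the idea behind the Gerstewitz function [7]. Combining a partition of unity with Brouwer's theorem is the method of Browder [2]; see László [8] for its use in vector equilibrium problems. Diagonal weakly maximal points appear in [14, 16]. The simplification comes from indexing the open cover by a point *and a translate of the cone*. Semicontinuity and quasiconcavity can then be used exactly as they are defined.

Section 2 contains the notation and two standard compactness facts, with proofs. Section 3 contains the fixed point argument. In Section 4, we read off the inequalities.

## 2. Preliminaries

Let $X$ and $V\ne\{0\}$ be real Hausdorff topological vector spaces, and let $X_0\subset X$ be nonempty, compact and convex. Let $S\subset V$ be a pointed closed convex cone, and fix $e\in\operatorname{int}S$. Then $-e\notin S$ and $S+\operatorname{int}S\subset\operatorname{int}S$. We write $u\le_S v$ for $v-u\in S$. (The space $V=\{0\}$ is excluded because it has no weakly maximal points.)

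**Definition 2.1.** For $A\subset V$, put

$$\operatorname{Max}A=\{z\in A: A\cap(z+S)=\{z\}\},\qquad \operatorname{Max_w}A=\{z\in A: A\cap(z+\operatorname{int}S)=\emptyset\}.$$

Replacing $S$ by $-S$ defines $\operatorname{Min}A$ and $\operatorname{Min_w}A$.

**Definition 2.2.** Let $H$ be a set-valued mapping into $V$.

(i) $H$ is *u.s.c.* iff $\{p:H(p)\cap C=\emptyset\}$ is open for each closed $C\subset V$. It is *l.s.c.* iff $\{p:H(p)\cap O\neq\emptyset\}$ is open for each open $O\subset V$. It is *continuous* iff it is both.

(ii) $H:X_0\to2^V$ is *$S$-quasiconcave* iff $\{y\in X_0:H(y)\cap(z+S)\ne\emptyset\}$ is convex for each $z\in V$.

For $F:X_0\times X_0\to2^V$, we write

$$F(x,X_0)=\bigcup_{y\in X_0}F(x,y),\qquad D=\bigcup_{x\in X_0}F(x,x),\qquad W=\bigcup_{x\in X_0}\operatorname{Max_w}F(x,X_0).$$

The next two lemmas are well known (compare [5] and [16, Section 2]). They serve only to pass to the sets $\operatorname{Max}D$ and $\operatorname{Min}W$ in Section 4.

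**Lemma 2.3.** *If $A\subset V$ is compact, then $A\subset\operatorname{Max}A-S$ and $A\subset\operatorname{Min}A+S$.*

*Proof.* Let $v\in A$, and let $C$ be a nonempty chain in $A\cap(v+S)$. The nonempty compact sets $A\cap(c+S)$, $c\in C$, are nested, so they have a common point, which bounds $C$ from above. By Zorn's lemma, $A\cap(v+S)$ has a maximal element, and this element is maximal in $A$. For the second inclusion, replace $S$ by $-S$. □

**Lemma 2.4.** *If $F$ is continuous with nonempty compact values, then $D$ and $W$ are compact.*

*Proof.* The graph $G=\{(x,y,v):v\in F(x,y)\}$ is compact. Indeed, take an open cover of $G$ and a point $p\in X_0\times X_0$. Finitely many members cover $\{p\}\times F(p)$, and hence cover an open product $N\times O$ containing it. By upper semicontinuity, we may shrink $N$ so that $F(N)\subset O$. These members then cover the part of $G$ over $N$, and finitely many such $N$ cover $X_0\times X_0$.

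The set $D$ is the projection to $V$ of the closed subset $\{x=y\}$ of $G$. The set $W$ is the projection of $G\setminus B$, where

$$B=\{(x,y,v)\in G:F(x,X_0)\cap(v+\operatorname{int}S)\ne\emptyset\}.$$

It remains to see that $B$ is open in $G$. Let $(x,y,v)\in B$, with $w\in F(x,y')$ and $w-v\in\operatorname{int}S$. Choose open sets $O\ni w$ and $O'\ni v$ with $O-O'\subset\operatorname{int}S$. By lower semicontinuity, $F(x',y')$ meets $O$ for all $x'$ near $x$. Thus $B$ contains every triple of $G$ whose first entry is near $x$ and whose last entry is in $O'$. □

Apart from textbook facts on compact sets, we need only the following result.

**Theorem 2.5.** (Brouwer [1]) *Every continuous mapping of the simplex $\Delta=\{\lambda\in R^n_+:\sum_i\lambda_i=1\}$ into itself has a fixed point.*

## 3. Diagonal points of set-valued mappings

**Theorem 3.1.** *Let $F:X_0\times X_0\to2^V$ satisfy:*

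*(i) $F$ is continuous with nonempty compact values;*

*(ii) $F(x,\cdot)$ is $S$-quasiconcave for each $x\in X_0$.*

*Let $a\in V$, and put $S_t=a+te+S$ for $t\in R$. Then there are $x_0\in X_0$ and $t\in R$ such that*

$$F(x_0,x_0)\cap S_t\ne\emptyset\qquad\text{and}\qquad F(x_0,X_0)\cap\operatorname{int}S_t=\emptyset.\tag{1}$$

*Proof.* Suppose that no pair $(x_0,t)$ satisfies (1). For $y\in X_0$ and $t\in R$, let

$$U(y,t)=\{x\in X_0:\ F(x,x)\cap S_t=\emptyset,\ \ F(x,y)\cap\operatorname{int}S_t\ne\emptyset\}.$$

By (i), these sets are open in $X_0$.

First, we show that they cover $X_0$. Fix $x\in X_0$. The set of $t$ for which $F(x,x)$ meets $S_t$ is $\{t:a+te\in F(x,x)-S\}$. It is closed, because $F(x,x)$ is compact and $S$ is closed. It is nonempty and bounded above, because $(v-a-te)/|t|$ tends, uniformly in $v\in F(x,x)$, to $e\in\operatorname{int}S$ as $t\to-\infty$ and to $-e\notin S$ as $t\to+\infty$. Let $\tau$ be its largest element. Since $(x,\tau)$ does not satisfy (1), some $F(x,y)$ contains a point of $\operatorname{int}S_\tau$. This point still lies in $\operatorname{int}S_t$ for $t$ slightly larger than $\tau$. For such $t$, we have $x\in U(y,t)$.

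Second, take a finite subcover $U(y_i,t_i)$, $1\le i\le n$, of the compact Hausdorff space $X_0$, and a continuous partition of unity $p=(p_1,\dots,p_n):X_0\to\Delta$ subordinate to it. By Theorem 2.5, the mapping $\lambda\mapsto p(\sum_i\lambda_iy_i)$ has a fixed point $\lambda\in\Delta$. Put $x=\sum_i\lambda_iy_i$ and $I=\{i:\lambda_i>0\}$. Since $p_i(x)=\lambda_i$, we have $x\in U(y_i,t_i)$ for all $i\in I$.

Choose $k\in I$ with $t_k$ least. For each $i\in I$, the set $F(x,y_i)$ meets $S_{t_i}\subset S_{t_k}$. As $x$ is a convex combination of these $y_i$, condition (ii) shows that $F(x,x)$ meets $S_{t_k}$. This contradicts $x\in U(y_k,t_k)$. □

**Remark 3.2.** The sets $S_t$ are the superlevel sets of the Gerstewitz function $h_{ea}$ used in [16], and $\tau=g(x,x)$, where $g(x,y)=\max h_{ea}(F(x,y))$. One could also obtain (1) by applying Fan's inequality to $g(x,y)-g(x,x)$. That route needs the continuity and quasiconcavity of $g$, and then Fan's inequality, whose own proof is an argument like the second step above. The cover $U(y,t)$ makes these intermediate results unnecessary.

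## 4. Minimax inequalities for set-valued mappings

**Theorem 4.1.** *Let $F$ satisfy conditions (i) and (ii) of Theorem 3.1. Then there are*

$$z_1\in\operatorname{Max}\bigcup_{x\in X_0}F(x,x)\qquad\text{and}\qquad z_2\in\operatorname{Min}\bigcup_{x\in X_0}\operatorname{Max_w}F(x,X_0)$$

*such that $z_1\in z_2+S$.*

*Proof.* Apply Theorem 3.1 with $a=0$, and take $v\in F(x_0,x_0)\cap S_t$. The set $v+\operatorname{int}S$ lies in $\operatorname{int}S_t$, so it misses $F(x_0,X_0)$. Hence $v\in D\cap W$. Lemmas 2.3 and 2.4 give $z_1\in\operatorname{Max}D$ and $z_2\in\operatorname{Min}W$ with $z_2\le_S v\le_S z_1$. □

**Remark 4.2.** This is Theorem 4.11 of [16], without the local convexity of $X$. For $V=R$ and $S=R_+$, it reads

$$\min_{x\in X_0}\max F(x,X_0)\le\max\bigcup_{x\in X_0}F(x,x),$$

which is Theorem 3.2 of [16].

Three more of the inequalities are formal consequences of the relation $z_2\le_S z_1$.

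**Theorem 4.3.** *Let $F$ satisfy conditions (i) and (ii) of Theorem 3.1. Then*

$$\operatorname{Max_w}D\subset\operatorname{Min}W+\big(V\setminus(-\operatorname{int}S)\big),\tag{2}$$

$$\operatorname{Min_w}W\subset\operatorname{Max}D+\big(V\setminus\operatorname{int}S\big).\tag{3}$$

*If, in addition, $\operatorname{Max_w}D-F(x,x)\subset S$ for each $x\in X_0$, then*

$$\operatorname{Max_w}D\subset\operatorname{Min}W+S.\tag{4}$$

*Proof.* Take $z_1$ and $z_2$ from Theorem 4.1.

Let $z\in\operatorname{Max_w}D$. If $z-z_2\in-\operatorname{int}S$, then $z_1\in D\cap(z+\operatorname{int}S)$, which is impossible. This proves (2). Under the additional hypothesis, $z_2\le_S z_1\le_S z$, which proves (4).

Now let $z\in\operatorname{Min_w}W$. If $z-z_1\in\operatorname{int}S$, then $z_2\in W\cap(z-\operatorname{int}S)$, which is impossible. This proves (3). □

**Remark 4.4.** Inclusions (2), (3) and (4) are Theorems 4.1, 4.4 and 4.5 of [16]. The last two assume there that $F(x,\cdot)$ is *properly* $S$-quasiconcave. This means that, whenever $y$ lies on a segment $[y_1,y_2]$ in $X_0$, we have $F(x,y_j)\subset F(x,y)-S$ for $j=1$ or $j=2$. In that case, if both sets $F(x,y_j)$ meet $z+S$, so does $F(x,y)$. Hence that assumption implies (ii), and both theorems are covered.

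**Theorem 4.5.** *Let $F$ satisfy conditions (i) and (ii) of Theorem 3.1. Then*

$$\bigcap_{x\in X_0}\big(F(x,X_0)-S\big)\subset\operatorname{Max}D-S.\tag{5}$$

*In particular, if $\operatorname{Min_w}W\subset\operatorname{Max}F(x,X_0)-S$ for each $x\in X_0$, then*

$$\operatorname{Min_w}W\subset\operatorname{Max}D-S\subset\operatorname{Max_w}D-S.\tag{6}$$

*Proof.* Let $a$ belong to the left side of (5), and apply Theorem 3.1 with this $a$. The set $F(x_0,X_0)$ meets $S_0=a+S$ and misses $\operatorname{int}S_t$. Since $S_0\subset\operatorname{int}S_t$ whenever $t<0$, we get $t\ge0$. Thus $F(x_0,x_0)$ meets $S_t\subset a+S$. By Lemmas 2.3 and 2.4, $a\in D-S\subset\operatorname{Max}D-S$.

The additional hypothesis places $\operatorname{Min_w}W$ inside the left side of (5), and $\operatorname{Max}D\subset\operatorname{Max_w}D$. So (6) follows. □

**Remark 4.6.** Inclusion (6) contains Theorem 4.8 of [16], the last of the five inequalities.

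**Remark 4.7.** An ingredient as strong as Theorem 2.5 cannot be avoided, since Theorem 4.1 implies it at once. Given a continuous $\varphi:\Delta\to\Delta$, take $X_0=\Delta$, $V=R$, $S=R_+$ and

$$F(x,y)=\{\langle\varphi(x)-x,\;y-x\rangle\}.$$

Then $D=\{0\}$, so some $x$ satisfies $\langle\varphi(x)-x,y-x\rangle\le0$ for all $y\in\Delta$. The choice $y=\varphi(x)$ gives $\varphi(x)=x$.
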